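# DISCRETE MOMENT PROBLEMS WITH UNIMODAL DISTRIBUTIONS AND UNKNOWN MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation of an $(m+1)$st order convex function is bounded over the unimodal distributions that have a given finite support and given first $m$ moments. The mode may be known, confined to an interval, or unknown. The feasible set need not be convex. Nevertheless, if it is nonempty, the minimum and the maximum are each attained by exactly one distribution, which does not depend on the function and is characterized by a parity rule for its jumps. On the support $\{0,\dots,n\}$ these jumps can be found with a number of arithmetic operations polynomial in $m$ and $\log n$. Sharp closed form bounds follow for the probability of a union of events, given two binomial moments and unimodality of the number of occurrences.

*Mathematics subject classification (2020):* 60E15, 44A60, 90C05, 90C26.

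*Keywords and phrases:* Discrete moment problem, unknown mode, dual feasible basis, higher order convexity, probability bounds.

## 1. Introduction

Consider a random variable $\xi$ with values in a known set of real numbers $z_0<\dots<z_n$ and with unknown distribution $p=(p_0,\dots,p_n)$. Its moments $\mu_0=1,\mu_1,\dots,\mu_m$ are given, where $0\le m<n$. A subscript $k$ is a *mode* of $p$ if

$$p_0\le\dots\le p_k\ge\dots\ge p_n .$$

For a nonempty set $K\subseteq\{0,\dots,n\}$ of consecutive integers we study the problems

$$\min(\max)\ \ E_p[f]=\sum_{i=0}^n f(z_i)p_i$$

subject to

$$\sum_{i=0}^n z_i^s p_i=\mu_s,\quad s=0,\dots,m, \tag{1.1}$$

$$p\ge 0,\qquad p\text{ has a mode in }K .$$

The feasible set is denoted by $U_K$, or by $U_k$ if $K=\{k\}$. For a known mode, (1.1) is a linear program. In general $U_K$ is a union of polytopes and need not be convex. The choice $K=\{0,\dots,n\}$ assumes unimodality and nothing about the mode. We call $f$ *convex of order* $m+1$ if its divided differences of order $m+1$ on the support are positive, and *weakly convex of order* $m+1$ if they are nonnegative.

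Without the shape constraint, the dual feasible bases of (1.1) were described by Prékopa [15]. Unimodality with a known mode was introduced by Subasi, Subasi and Prékopa [17]. Their Theorem 3 shows that Prékopa's description still applies after one of the inequalities $p_{k-1}\le p_k$, $p_k\ge p_{k+1}$ has been deleted. The deleted inequality is then restored by numerical reoptimization. In their PERT application the mode has to be located by a heuristic.

Later work on union probabilities with a known mode includes [16, 19], where the bases of a relaxed problem are described, and [18, 20]. We could not consult the last two papers, and we claim no priority for union bounds with a known mode. Chen et al. [2] treat two other nonconvex constraints, logconcavity and increasing failure rate, and obtain optimal solutions with a piecewise geometric structure.

Distributions that are extremal for all higher order convex functions at once go back to the classical principal representations [12]. Discrete versions, including decreasing distributions, appear in [4, 6]. On a continuum with a known mode, Khinchine's representation removes the shape constraint [1, 5, 11]. For a free mode on the real line, see the skewness and kurtosis bounds of [13, 14]. Unique extremal solutions of a continuous logconcave moment problem are found in [7].

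We extend the structure theorem of [17] from the relaxed problem with a known mode to problem (1.1) itself, for every $m<n$ and every $K$. The main result is Theorem 2. If $U_K\ne\emptyset$, then one distribution minimizes, and one maximizes, $E_p[f]$ for all convex $f$ of order $m+1$. There are no other local optima. Both distributions are recognized by a basis condition, and the modes compatible with the moments form an interval. The key step is Lemma 3, which shows that the sharp bound for a mode $k$ remains valid for all modes on one side of $k$.

Section 2 sets up the notation. Section 3 contains the structure theorems and an algorithm. Section 4 deals with the union of events. Section 5 gives numerical examples and shows that the main theorem fails for distributions with two peaks. Two applications follow in Section 6.

## 2. Basic Notions and Lemmas

Let $I=\{0,\dots,n+1\}$ and $p_{-1}=p_{n+1}=0$. Our variables are

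$$d_i=d_i(p)=p_{i-1}-p_i,\qquad i\in I .$$

We call $i$ a *jump* of $p$ if $d_i\ne0$. The map $p\mapsto d$ is a bijection from $\mathbb R^{n+1}$ onto the hyperplane $\sum d_i=0$. Put

$$\varepsilon_k(i)=-1\ \text{ for } i\le k,\qquad \varepsilon_k(i)=1\ \text{ for } i>k .$$

Then $p$ is nonnegative with mode $k$ exactly when $\varepsilon_k(i)d_i\ge0$ for all $i\in I$. Define

$$G_s(i)=\sum_{j<i}z_j^s,\qquad F(i)=\sum_{j<i}f(z_j).$$

Let $A$ be the matrix with columns $a_i=(1,G_0(i),\dots,G_m(i))^T$, $i\in I$, and let $b=(0,\mu_0,\dots,\mu_m)^T$. We write $\eta=1$ for minimization and $\eta=-1$ for maximization. Summation by parts turns (1.1) with $K=\{k\}$ into

$$\min\ \eta\sum_{i\in I}F(i)d_i\quad\text{subject to}\quad Ad=b,\qquad \varepsilon_k(i)d_i\ge0,\ \ i\in I. \tag{2.1}$$

No constraint has been dropped, and $A$, $b$, $F$ do not depend on $k$.

The first lemma uses the column subtraction argument of [17].

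**LEMMA 1.** *All minors of order $m+2$ of $A$ are positive. If $f$ is convex (weakly convex) of order $m+1$, then all minors of order $m+3$ of $\binom{A}{F^T}$ are positive (nonnegative).*

*Proof.* Take columns $i_0<\dots<i_{m+2}$ of the larger matrix. Subtract from each its predecessor and expand along the first row. The remaining determinant has the columns

$$\sum_{i_{t-1}\le j<i_t}\big(1,z_j,\dots,z_j^m,f(z_j)\big)^T,\qquad t=1,\dots,m+2 .$$

By multilinearity it is a nonempty sum of determinants with increasing nodes. Each of them is a Vandermonde determinant times a divided difference of order $m+1$. For $A$ the same computation gives a sum of Vandermonde determinants. □

Thus every $B\subset I$ with $|B|=m+2$ is a *basis*. Let $d^B$ be the solution of $Ad=b$ that vanishes outside $B$, and let $p^B$ be the corresponding vector. For any $B\subset I$ put

$$\sigma_B(i)=(-1)^{|\{j\in B\,:\,j>i\}|}.$$

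For a basis $B$ and $i\notin B$ we have

$$R_B(i):=F(i)-F_B^TA_B^{-1}a_i=\frac1{\det A_B}\begin{vmatrix}A_B&a_i\\ F_B^T&F(i)\end{vmatrix}.$$

Moving the last column to its natural position and applying Lemma 1 gives

$$\sigma_B(i)R_B(i)>0,\qquad i\notin B, \tag{2.2}$$

for convex $f$ of order $m+1$. For weakly convex $f$ the weak inequality holds.

Fix $\eta$, and let $p,q$ satisfy the moment equations. We say that $p$ *dominates* $q$ if

$$\eta E_p[f]\le\eta E_q[f]$$

for every weakly convex $f$ of order $m+1$, with strict inequality whenever $f$ is convex of order $m+1$ and $p\ne q$. Two vectors that dominate each other are equal.

**LEMMA 2.** *Let $p,q$ satisfy the moment equations and let $e=d(q)-d(p)$. If some basis $B$ satisfies $\eta\,\sigma_B(i)e_i\ge0$ for all $i\notin B$, then $p$ dominates $q$.*

*Proof.* Since $Ae=0$,

$$\eta\big(E_q[f]-E_p[f]\big)=\sum_{i\notin B}\eta R_B(i)e_i .$$

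Every term is nonnegative by (2.2). If $f$ is convex of order $m+1$ and the sum is zero, then $e$ vanishes outside $B$, and $Ae=0$ forces $e=0$. □

Lemma 2 does not require $p=p^B$. This freedom will allow us to compare distributions with different modes.

## 3. The Power Moment Problem

### 3.1. The Case of a Known Mode

A basis $B$ is called *$k$-admissible* (for $\eta$) if

$$\sigma_B(i)=\eta\,\varepsilon_k(i)\qquad\text{for all } i\in I\setminus B. \tag{3.1}$$

**THEOREM 1.** *Let $f$ be convex of order $m+1$. All bases of (2.1) are dual nondegenerate, and the dual feasible bases are the $k$-admissible ones. They are the sets $\{\kappa\}\cup C$, where $\kappa\in\{k,k+1\}$ and $C\subset I\setminus\{\kappa\}$ has $m+1$ elements, arranged as follows:*

| | $m+1$ even | $m+1$ odd |
|---|---|---|
| min problem | $\{i,i',\dots,j,j'\}$ | $\{\alpha,i,i',\dots,j,j'\}$ |
| max problem | $\{\alpha,i,i',\dots,j,j',\omega\}$ | $\{i,i',\dots,j,j',\omega\}$ |

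*Here $\alpha$ and $\omega$ are the first and last elements of $I\setminus\{\kappa\}$, and $i'$ is the successor of $i$ in that set.*

*If $U_k\ne\emptyset$, then exactly one $\pi_k\in U_k$ dominates all members of $U_k$. It equals $p^B$ for some $k$-admissible $B$.*

*Proof.* In the variables $\varepsilon_k(i)d_i$, problem (2.1) is in standard form, with reduced costs $\eta\,\varepsilon_k(i)R_B(i)$. The first assertion follows from (2.2).

If neither $k$ nor $k+1$ belongs to $B$, then $\sigma_B(k)=\sigma_B(k+1)$, which contradicts (3.1). So write $B=\{\kappa\}\cup C$ with $\kappa\in\{k,k+1\}$. For $i\notin B$ we have $\sigma_B(i)=\varepsilon_k(i)\sigma_C(i)$, and (3.1) becomes $\sigma_C(i)=\eta$.

This is the evenness condition of [8, 15] in the ordered set $I\setminus\{\kappa\}$. It says that each maximal run of $C$ containing neither endpoint has even length, and that the run containing $\omega$ (possibly empty) has even length for $\eta=1$ and odd length for $\eta=-1$. The table lists these sets.

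If $U_k\neq\emptyset$, the bounded linear program (2.1) has a primal and dual feasible basis $B$. By Lemma 2, $p^B$ dominates every member of $U_k$. □

### 3.2. The Case of an Unknown Mode

**LEMMA 3.** *Let $B$ be $k$-admissible and let $p=p^B\in U_k$.*

(i) *If $k+1\in B$, then $p$ dominates every member of $U_l$ for all $l\ge k$.*

(ii) *If $k\in B$, then $p$ dominates every member of $U_l$ for all $l\le k$.*

*Proof.* Let $q\in U_l$ and $e=d(q)-d(p)$. For $l=k$, apply Lemma 2 to $B$. For $l\ne k$, we rotate by one position the part of $B$ that lies between the two modes.

(i) Let $W=\{k+1,\dots,l\}$ and

$$B'=(B\setminus W)\cup\{j-1:\ j\in B\cap W,\ j\ne k+1\}\cup\{l\}.$$

Then $|B'\cap W|=|B\cap W|$, so $B'$ is a basis. Let $i\notin B'$.

If $i\notin W$, then $i\notin B$ and $e_i=d_i(q)$. Moreover,

$$\sigma_{B'}(i)=\sigma_B(i)=\eta\,\varepsilon_k(i)=\eta\,\varepsilon_l(i).$$

Hence $\eta\,\sigma_{B'}(i)e_i\ge0$.

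If $i\in W$, then $i+1\in W\setminus B$. The number of elements of $B'$ above $i$ exceeds the number of elements of $B$ above $i+1$ by one. Therefore $\sigma_{B'}(i)=-\sigma_B(i+1)=-\eta$. On $W$ we have $d_i(q)\le0\le d_i(p)$, so $e_i\le0$. Again $\eta\,\sigma_{B'}(i)e_i\ge0$.

Lemma 2, applied to $B'$, proves (i).

(ii) Let $W=\{l+1,\dots,k\}$ and

$$B'=(B\setminus W)\cup\{j+1:\ j\in B\cap W,\ j\ne k\}\cup\{l+1\}.$$

Outside $W$ the argument is unchanged. For $i\in W\setminus B'$ we have $i-1\in W\setminus B$, $\sigma_{B'}(i)=-\sigma_B(i-1)=\eta$ and $e_i\ge0$. So Lemma 2 applies again. □

Every $k$-admissible basis contains $k$ or $k+1$. This gives the following.

**COROLLARY 1.** *If $U_k\ne\emptyset$, then $\pi_k$ dominates all of $U_{\{0,\dots,k\}}$ or all of $U_{\{k,\dots,n\}}$.*

REMARK. For $0<k<n$, the two relaxed problems of [17] have the feasible sets $U_{\{k-1,k\}}$ and $U_{\{k,k+1\}}$. If $U_k\ne\emptyset$, Corollary 1 shows that the tighter of the two relaxed bounds is exact. Thus no reoptimization is needed once both relaxed problems are solved. The coincidence is visible in the table of [17, Example 4].

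**THEOREM 2.** *Let $0\le m<n$ and $\eta\in\{1,-1\}$, and let $K$ be a set of consecutive subscripts with $U_K\neq\emptyset$.*

(a) *Exactly one distribution $\pi_K=\pi_K^\eta\in U_K$ dominates all members of $U_K$. It solves (1.1) for every weakly convex $f$ of order $m+1$. If $f$ is convex of order $m+1$, it is the only locally optimal solution.*

(b) *A vector $p$ equals $\pi_K$ if and only if there are $k\in K$ and a $k$-admissible basis $B$ such that $p=p^B\in U_k$ and*

$$k\in B\ \text{ unless } k=\min K,\qquad k+1\in B\ \text{ unless } k=\max K. \tag{3.2}$$

*For $K=\{0,\dots,n\}$, condition (3.2) may be replaced by $\{k,k+1\}\subseteq B$.*

(c) *The set $M=\{k: U_k\ne\emptyset\}$ consists of consecutive integers. Let $k^*$ be a mode of $\pi_{\{0,\dots,n\}}$. If $l\in M$ and $k$ lies between $k^*$ and $l$, then $\pi_k$ dominates $\pi_l$. In particular, $\pi_K=\pi_k$ for the element $k$ of $K$ nearest to $k^*$.*

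*Proof.* (a) Let $f$ be convex of order $m+1$, for instance $f(z)=z^{m+1}$. Let $p$ be a local optimum; one exists because $U_K$ is compact.

If $k\in K$ is a mode of $p$, then $p$ is locally, hence globally, optimal on the polytope $U_k$. By Theorem 1, $p=\pi_k=p^{B_k}$ for a $k$-admissible basis $B_k$. The modes of $p$ in $K$ form an interval $\{k_1,\dots,k_2\}$, and so $p$ dominates $U_k$ for $k_1\le k\le k_2$.

If $k_1>\min K$, then $k_1-1$ is not a mode of $p$. Hence $d_{k_1}(p)\ne0$ and $k_1\in B_{k_1}$. By Lemma 3, $p$ dominates $U_l$ for all $l\le k_1$. Similarly, if $k_2<\max K$, then $k_2+1\in B_{k_2}$, and $p$ dominates $U_l$ for all $l\ge k_2$.

So every local optimum dominates all of $U_K$. At most one member of $U_K$ has this property.

(b) Sufficiency follows from Lemma 3.

For necessity, assume first that $b$ is not in the span of any $m+1$ columns of $A$; call such moments generic. Let $k\in K$ be a mode of $p=\pi_K$. Then $p=\pi_k=p^B$ with $B$ $k$-admissible, and $B$ is exactly the set of jumps of $p$.

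Suppose that $k<\max K$ and $k+1\notin B$. Then $k+1$ is also a mode of $p$, so $p=\pi_{k+1}$ and the same $B$ is $(k+1)$-admissible. This contradicts (3.1) at $i=k+1$. In the same way, $k>\min K$ and $k\notin B$ would make $B$ both $k$- and $(k-1)$-admissible, which contradicts (3.1) at $i=k$. Hence (3.2) holds.

Now let the moments be arbitrary. The span of $m+1$ columns of $A$ cannot contain all vectors $(0,1,\mu_1,\dots,\mu_m)^T$. Indeed, these vectors span the hyperplane with first coordinate zero, which has dimension $m+1$ and contains no column of $A$. So the nongeneric moment vectors lie in finitely many proper affine subspaces of $\mathbb R^m$.

On the other hand, the distributions with a fixed mode have nonempty interior in the probability simplex. Their moment vectors therefore form a convex set with nonempty interior in $\mathbb R^m$. It follows that the given moments are a limit of generic moments for which $U_K\ne\emptyset$.

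Along a subsequence the pair $(k,B)$ obtained above is constant. Since $d^B$ depends continuously on $b$, we have $p^B\in U_k$ in the limit. By sufficiency, $p^B=\pi_K$.

For the last sentence of (b), note that $0$ is a jump of every distribution with mode $0$, and $n+1$ is a jump of every distribution with mode $n$.

(c) We prove the first assertion by induction on $m$. For $m=0$ we have $M=\{0,\dots,n\}$. Let $m\ge1$, $j<k<l$, $q\in U_j$ and $q'\in U_l$. By the induction hypothesis, the polytope of distributions with mode $k$ and moments $\mu_0,\dots,\mu_{m-1}$ is nonempty.

Apply Corollary 1 with $m-1$ in place of $m$. The minimizer of the $m$th moment on this polytope dominates $q$ or $q'$, so its $m$th moment is at most $\mu_m$. Likewise, the maximizer has $m$th moment at least $\mu_m$. A convex combination of the two belongs to $U_k$.

Next let $k$ lie between $k^*$ and $l\in M$. By Corollary 1, $\pi_k$ dominates $\pi_l$ or $\pi_{\{0,\dots,n\}}$. In the second case it equals $\pi_{\{0,\dots,n\}}$, and so it dominates $\pi_l$ as well. Finally, the element of $K$ nearest to $k^*$ lies between $k^*$ and every $l\in K\cap M$. □

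### 3.3. Computation of the Extremal Distributions

The distribution $\pi_K$ has at most $m+2$ jumps. We show that they can be located by inspecting few columns of $A$. General linear programming bounds, such as the one announced in [21], are at least linear in the number of columns.

We count arithmetic operations and comparisons, including the halving of integer subscripts.

**THEOREM 3.** *Let $1\le m<n$, and suppose that each vector $(G_0(i),\dots,G_{m+1}(i))$ can be obtained in $O(m^2)$ operations. Then a deterministic algorithm decides whether $U_K=\emptyset$ and, if not, finds the positions and sizes of the jumps of $\pi_K$, in*

$$O\big(m^7\log^2 n\,\log(2|K|)\big)$$

*operations.*

The hypothesis holds for $z_i=i$, by the recursion $i^{r+1}=\sum_{s\le r}\binom{r+1}{s}G_s(i)$. For an arbitrary support it holds after $O(mn)$ operations of preprocessing.

We introduce the moments one at a time, as in [10]. Fix $k$ and a set $T\subseteq I$ with $\{0,k,k+1,n+1\}\subseteq T$ and $|T|\ge m+2$. Let $0\le s\le m$ and $\theta=\pm1$. An *$(s,\theta)$-basis in $T$* is a set $B\subseteq T$ of $s+2$ elements such that

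- $\sigma_B(i)=\theta\,\varepsilon_k(i)$ for all $i\in T\setminus B$;
- the vector $p^B$, computed from $\mu_0,\dots,\mu_s$, is a distribution with mode $k$.

It is *final* if $(s,\theta)=(m,\eta)$, or if $s<m$ and $\theta E_{p^B}[z^{s+1}]>\theta\mu_{s+1}$.

**LEMMA 4.** *Under the hypothesis of Theorem 3, a final basis in $T$ can be found with $O(m^2|T|)$ basis exchanges and $O(m^4|T|)$ operations.*

*Proof.* The set $\{0,k+1\}$ is a $(0,1)$-basis. Suppose that we have an $(s-1,1)$-basis $C$, where $1\le s\le m$. Put $\theta=1$ if $s<m$ and $\theta=\eta$ if $s=m$. We construct either an $(s,\theta)$-basis or a final basis.

Let $t=E_{p^C}[z^s]$. If $t>\mu_s$, then $C$ is final. Otherwise adjoin to $C$ the smallest element of $T\setminus C$ if $\theta=1$, and the largest if $\theta=-1$. The resulting set $B$ is an $(s,\theta)$-basis for the moments $\mu_0,\dots,\mu_{s-1},t$.

Increase $t$ towards $\mu_s$ for as long as the sign constraints permit. By Cramer's rule and Lemma 1, the derivative of $d^B_j$ with respect to $t$ has the sign $\sigma_B(j)$ for $j\in B$. If $t$ reaches $\mu_s$, we are done. Otherwise some $j\in B$ has $d_j^B=0$ and $\sigma_B(j)=-\varepsilon_k(j)$. For $C'=B\setminus\{j\}$ and $i\in T\setminus C'$ we then have

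$$\varepsilon_k(i)\sigma_{C'}(i)=\begin{cases}-\theta,& i<j,\\ -1,& i=j,\\ \theta,& i>j.\end{cases}$$

Let $h$ be the element of $T\setminus B$ nearest to $j$ with $\theta(h-j)>0$.

If there is no such element, the displayed product is always $-1$. Then $C'$ is an $(s-1,-1)$-basis, and it is final because $t<\mu_s$.

If $h$ exists, adjoining it reverses the signs below $h$ and makes the product equal to $\theta$ throughout. So $C'\cup\{h\}$ is an $(s,\theta)$-basis with the same basic solution at the current $t$. We continue with this basis.

Each exchange moves the sum of the ranks in $T$ of the basic subscripts strictly in the direction $\theta$. Hence there are at most $(s+2)|T|$ exchanges for each $s$, even under degeneracy. The basis inverse is computed in $O(m^3)$ operations for each $s$, and updated in $O(m^2)$ operations for each exchange. □

*Proof of Theorem 3.* **Step 1: a fixed mode $k$.** Let $r\le m$ be the largest integer such that some distribution with mode $k$ has the moments $\mu_0,\dots,\mu_r$. If $r=m$, put $\theta^*=\eta$. If $r<m$, the $(r+1)$st moments of these distributions fill an interval that misses $\mu_{r+1}$. Put $\theta^*=1$ if this interval lies above $\mu_{r+1}$, and $\theta^*=-1$ otherwise.

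Let $p^*$ be the distribution given by Theorem 1 for $r$ moments and the direction $\theta^*$. We compute $r$, $\theta^*$ and $p^*$.

Start with $T=\{0,\dots,m+1\}\cup\{k,k+1,n+1\}$. In each round, find a final $(s,\theta)$-basis $B$ in $T$. A *gap* is a nonempty set formed by the integers strictly between two neighbouring elements of $T$. It is *active* if both neighbours belong to $B$. End the round by adding to $T$ a midpoint of each active gap. There are at most $m+1$ of them.

Call a round *good* if no jump of $p^*$ lies in an active gap. We claim that a good round gives $(s,\theta,p^B)=(r,\theta^*,p^*)$.

On an inactive gap, $\sigma_B$ and $\varepsilon_k$ take the same values as at a neighbour in $T\setminus B$. For $\varepsilon_k$ this uses $k,k+1\in T$. So $\sigma_B(i)=\theta\,\varepsilon_k(i)$ at every jump $i\notin B$ of $p^*$. Also $s\le r$, by the definition of $r$. Lemma 2 now shows that $p^B$ dominates $p^*$, for $s$ moments and the direction $\theta$.

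If $s<r$, this gives $\theta E_{p^B}[z^{s+1}]\le\theta\mu_{s+1}$, which contradicts finality. Hence $s=r$, and finality forces $\theta=\theta^*$. Then $p^B$ and $p^*$ dominate each other, which proves the claim.

After a good round all jumps of $p^*$ lie in $T$, so all later rounds are good. We charge the other rounds to the jumps of $p^*$, following the idea of Clarkson's analysis [3]. Such a round bisects the gap containing some jump. This can happen at most $\lceil\log_2(n+1)\rceil$ times for each jump. Thus round number $(m+2)\lceil\log_2(n+1)\rceil+1$ is good, and we stop there.

Throughout, $|T|=O(m^2\log n)$. By Lemma 4, Step 1 takes $O(m^7\log^2n)$ operations.

**Step 2: search for the mode.** By Theorem 1, $p^*=p^B$ for a basis $B$ that is $k$-admissible for $r$ moments and the direction $\theta^*$. If $d_k(p^*)\ne0$, then $k\in B$. If $d_k(p^*)=0$, we may assume that $k+1\in B$: otherwise $k\in B$, and replacing $k$ by $k+1$ preserves both (3.1) and $p^B$.

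By Lemma 3, $p^*$ dominates all distributions with moments $\mu_0,\dots,\mu_r$ and a mode $l\le k$ in the first case, or a mode $l\ge k$ in the second. If $r<m$, the choice $f(z)=z^{r+1}$ shows that $U_l=\emptyset$ for all these $l$. If $r=m$, we record $p^*$. In either case these modes are discarded.

Choose $k$ each time as a median of the remaining modes. Then $K$ is exhausted after $O(\log(2|K|))$ calls of Step 1. If nothing was recorded, $U_K=\emptyset$. Otherwise $\pi_K$ is the recorded distribution with the least value of $\eta E_p[z^{m+1}]$. □

## 4. The Binomial Moment Problem

Now let $\xi$ count how many of $n$ events occur, so that $z_i=i$. Prescribing the binomial moments $S_r=E\binom{\xi}{r}$, $r=0,\dots,m$, is equivalent to prescribing $\mu_0,\dots,\mu_m$. The objective is the probability of the union,

$$P(\xi\ge1)=1+d_0 .$$

Since $\sum_i d_i\binom{i}{r+1}=S_r$, Newton's formula gives

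$$\sum_{i\in I}g(i)d_i=\sum_{r=0}^m\Delta^{r+1}g(0)\,S_r \tag{4.1}$$

for every polynomial $g$ of degree at most $m+1$. Here $\Delta$ is the forward difference operator.

### 4.1. The Case of an Arbitrary Number of Moments

**THEOREM 4.** *Let $1\le m<n$ and $U_K\ne\emptyset$. The minimum of $P(\xi\ge1)$ on $U_K$ is attained at $\pi_K^\eta$ with $\eta=(-1)^m$, and the maximum at $\pi_K^\eta$ with $\eta=(-1)^{m+1}$. For a corresponding basis $B$ from Theorem 2(b), the optimum value is $1$ if $0\notin B$, and otherwise it is*

$$1+\sum_{r=0}^m\Delta^{r+1}\ell_B(0)\,S_r,\qquad\text{where }\ \ell_B(x)=\prod_{j\in B\setminus\{0\}}\Big(1-\frac xj\Big). \tag{4.2}$$

*For $K=\{k\}$, the dual feasible bases of the minimization problem are those that are $k$-admissible for $(-1)^m$. The dual feasible bases of the maximization problem are those that are $k$-admissible for $(-1)^{m+1}$, together with all bases that omit $0$.*

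*Proof.* Let $f$ be the indicator of $\{1,\dots,n\}$. Its divided differences of order $m+1$ are zero or have the sign $(-1)^m$. So Theorem 2 applies to $(-1)^mf$. Formula (4.2) follows from (4.1) with $g=\ell_B$.

Next, $F(i)=i-1+\delta_{i0}$, and the function $i-1$ is in the row space of $A$. If $0\notin B$, then $R_B(i)=\delta_{i0}$. As $\varepsilon_k(0)=-1$, such a basis is dual feasible for maximization only. It is not $k$-admissible for $(-1)^m$, because $\sigma_B(0)=(-1)^m$. If $0\in B$, then $R_B(i)=-\ell_B(i)$ for $i\notin B$, and this number has the sign $(-1)^m\sigma_B(i)$. □

### 4.2. The Case of Two Moments

Let $m=2$ and $n\ge3$. By Theorem 1, the $k$-admissible bases are the four-element sets

$$\{0,\kappa,j,j+1\}\ \ (\eta=1),\qquad \{\kappa,j,j+1,n+1\}\ \ (\eta=-1),\qquad \kappa\in\{k,k+1\}. \tag{4.3}$$

For $g(x)=(x-u)(x-v)(x-w)$, the right-hand side of (4.1) equals

$$Q(u,v,w)=6S_2+6S_1+1-(u+v+w)(2S_1+1)+uv+uw+vw .$$

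Hence the basis $B=\{i,u,v,w\}$ has

$$d_i^B=\frac{Q(u,v,w)}{(i-u)(i-v)(i-w)}. \tag{4.4}$$

Put $H(j)=Q(0,j,j+1)=6S_2-4(j-1)S_1+j(j-1)$.

**THEOREM 5.** *Let $n\ge3$, and let $\xi$ have a unimodal distribution with any mode. Then*

$$P(\xi\ge1)\le\min\left\{1,\ \max\left\{S_1-\frac{3S_2}{n+1},\ \frac{2(2n-1)S_1-6S_2}{n(n+1)}\right\}\right\}. \tag{4.5}$$

*If $H(j+1)\le0$ for some $j\in\{1,\dots,n-1\}$, and $j$ is the least such integer, then*

$$P(\xi\ge1)\ge1-\frac{3\big(2S_2-2jS_1+j(j+1)\big)}{j(j+1)(j+2)}. \tag{4.6}$$

*If there is no such $j$, then*

$$P(\xi\ge1)\ge\max_{2\le j\le n}\frac{2(2j-1)S_1-6S_2}{j(j+1)}. \tag{4.7}$$

*In each case the bound is attained by a unimodal distribution with the given $S_1,S_2$.*

*Proof.* *Lower bound.* Let $j$ be as in (4.6) and take $B=\{0,j,j+1,j+2\}$. We have $H(j)\ge0$, by the minimality of $j$ and because $H(1)=6S_2$. By (4.4),

$$d_0^B=-\frac{3E[(\xi-j)(\xi-j-1)]}{j(j+1)(j+2)}\le0,\qquad d_j^B=\frac{H(j+1)}{2j}\le0,\qquad d_{j+2}^B=\frac{H(j)}{2(j+2)}\ge0 .$$

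Whatever the sign of $d_{j+1}^B$, the vector $p^B$ is a distribution with a mode $k\in\{j,j+1\}$. The basis $B$ is $k$-admissible and contains $k$ and $k+1$. By Theorems 2 and 4 the minimum is $1+d_0^B$, which is (4.6).

Suppose that no such $j$ exists, and take $(k,B)$ from Theorem 2(b). If $k\ge1$, then (4.3) and $\{k,k+1\}\subset B$ give $B=\{0,j,j+1,j+2\}$ with $1\le j\le k$. Then $d_j^B\le0$, so $H(j+1)\le0$, a contradiction. Hence $k=0$. By linear programming duality, the minimum is the largest value of $1+d_0^B$ over the bases $\{0,1,j,j+1\}$. This is (4.7), the bound of [17] for decreasing distributions.

*Upper bound.* Put $D=2(n-1)S_1-6S_2$. For $2\le\kappa\le n$, the basis $B=\{0,1,\kappa,n+1\}$ has the objective value

$$V(\kappa)=\frac{2S_1}{n+1}+\frac{D}{\kappa(n+1)},$$

and $d^B_\kappa$ has the sign of $D$. For $\kappa=\max\{k,2\}$ this basis is $k$-admissible for $\eta=-1$. Since $V$ is monotone, weak duality gives $P(\xi\ge1)\le\max\{V(2),V(n)\}$ for every mode $k$. This proves (4.5).

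For sharpness, take $(k,B)$ from Theorem 2(b) with $\eta=-1$. If $0\notin B$, the maximum is $1$. Otherwise (4.3) and $\{k,k+1\}\subset B$ leave two cases.

- $B=\{0,1,2,n+1\}$ and $k\le1$. Then $D\ge0$, and the maximum is $V(2)\ge V(n)$.
- $B=\{0,1,n,n+1\}$ and $k=n$. Then $D\le0$, and the maximum is $V(n)\ge V(2)$. □

## 5. Numerical Examples

EXAMPLE 1. Take $n=10$, $S_1=5.556$ and $S_2=16.779$, as in [17, Example 5]. For the mode $k=6$, the basis $\{0,6,10,11\}$ gives the lower bound

$$1-\frac{Q(6,10,11)}{660}=1-\frac{43.986}{660}\approx0.93335,$$

which is obtained there by reoptimization. This basis contains $6$. By Lemma 3, the same bound holds for every mode $l\le6$.

For an unknown mode we find $H(8)=1.106$ and $H(9)=-5.118$, so $j=8$ in (4.6). The sharp lower bound is $0.930575$. It is attained at

$$p_0=\dots=p_7=0.069425,\qquad p_8=0.3893,\qquad p_9=0.0553,\qquad p_{10}=0 .$$

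EXAMPLE 2. The table shows sharp bounds for $P(\xi\ge1)$. The column for an unknown mode comes from Theorem 5. The other entries are from [17, Example 4].

| $n$ | $k$ | $S_1$ | $S_2$ | no shape information | unknown mode | mode $k$ |
|---|---|---|---|---|---|---|
| 10 | 6 | 5.556 | 16.779 | [0.78975, 1] | [0.93058, 1] | [0.93335, 1] |
| 4 | 3 | 2.54 | 2.66 | [0.82667, 1] | [0.896, 0.98] | [0.896, 0.968] |
| 10 | 6 | 5.15 | 14.789 | [0.76719, 1] | [0.92009, 1] | [0.92197, 0.98787] |
| 10 | 5 | 4.787 | 13.182 | [0.74, 1] | [0.90928, 1] | [0.91111, 0.97755] |

In these cases nearly all of the gain in the lower bound is due to unimodality alone.

EXAMPLE 3. Theorem 2(a) does not extend to distributions with at most two peaks, where a plateau counts as one peak. Let $z_i=i$, $n=5$, $m=3$, and prescribe the moments of

$$p=\tfrac1{36}(4,4,10,10,4,4).$$

Suppose that one feasible distribution maximized the expectation of every convex function of order four. It would be unique, since these functions form an open cone. It would therefore be symmetric, since the reflection $z\mapsto5-z$ preserves this cone and the feasible set.

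The symmetric distributions with the given moments have the form $p+t(1,-3,2,2,-3,1)$. Their fourth moment is $E_p[z^4]+48t$, and they have three peaks if $t>0$. However, $\frac1{36}(5,0,16,6,5,4)$ has the given moments, two peaks, and fourth moment $E_p[z^4]+\frac23$. So no symmetric distribution maximizes the fourth moment, and no common maximizer exists.

## 6. Applications

**Example 1. Path lengths in PERT.** In [17, Section 6], a discretized path length $\xi$ is treated as unimodal, and its mode is estimated. For higher order convex costs, Theorem 2 with $K=\{0,\dots,n\}$ gives sharp bounds without such an estimate. If an interval containing the mode is available, part (c) identifies the one mode that has to be examined for each bound. In particular, $e^{\lambda z}$ is convex of every order for $\lambda>0$. Hence two fixed distributions give the sharp bounds on $E[e^{\lambda\xi}]$ for all $\lambda>0$.

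**Example 2. Branching processes.** This use of extremal distributions follows [4]. Suppose that the offspring distribution $p$ of a Galton–Watson process on $\{0,\dots,n\}$ is known only to lie in $U_K$. For $0\le x\le1$, the function $z\mapsto(-1)^{m+1}x^z$ is weakly convex of order $m+1$. With $\eta=(-1)^{m+1}$, Theorem 2 gives

$$E_{\pi_K^{\eta}}[x^z]\le E_p[x^z]\le E_{\pi_K^{-\eta}}[x^z],\qquad 0\le x\le1 .$$

The extinction probability is the limit of the iterates of the generating function started at $0$ (see [9]), and these iterates preserve the inequalities. Its sharp lower and upper bounds are therefore the extinction probabilities of $\pi_K^{\eta}$ and $\pi_K^{-\eta}$.
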